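\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\begin{document}

\title{Good characterizations and oracle complexity:\\
quasi-concave functions versus matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A property of structures given by an oracle has a \textit{good
characterization} if both answers have short certificates. We ask whether such
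a property can always be decided with few oracle calls.

For quasi-concave functions with values in $\{0,\ldots,M\}$ on an arbitrary set
system over $n$ elements, it can. If a property is defined for all these
functions and always has a certificate of $k$ values, then a deterministic
algorithm decides it with $O(k^{3}n(n+\log M))$ evaluations. Computation
between the evaluations is not restricted. On accessible systems with the chain
and heritage properties, the duality with monotone linkage functions shows that
randomized and quantum algorithms give at most a polynomial saving in
evaluations.

For matroids both conclusions fail. We construct an isomorphism-invariant
property of matroids for which both answers can be verified in polynomial time,
but which needs $2^{n^{\Omega(1)}}$ rank queries to be decided. More generally,
every query problem whose promise is a local condition checked by a small
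circuit can be encoded as a property of all matroids.
\end{abstract}

\section{Preliminaries}

A set function on an $n$-element set is usually too large to be written down,
and an algorithm learns about it by calling an oracle. A structural theorem
often shows that a few well-chosen calls would prove the answer, whichever it
is. Following Edmonds \cite{Edmonds65}, one then speaks of a good
characterization. For matroid partition and matroid intersection, good
characterizations come together with efficient algorithms. The same happens for
minima of monotone linkage functions, which are maximized by a greedy procedure
\cite{KMM},\cite{Mullat}. Kempner and Levit \cite{KL} determined the accessible
set systems on which these minima are exactly the quasi-concave functions, and
they suggested that such results could give efficient procedures beyond
matroids and antimatroids. We study the general question behind this hope: for
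which of these structures does a good characterization force the existence of
an algorithm with few oracle calls?

If the answers of the oracle are unrelated to each other, certificates of size
$k$ give a deterministic algorithm with $k^{2}$ calls
\cite{BI},\cite{HH},\cite{Tardos}, and neither randomized \cite{Nisan} nor
quantum \cite{Beals} algorithms give a superpolynomial saving. These theorems
may fail when the oracle is promised to satisfy some conditions; see
\cite{BenDavid} for symmetric promises. Quasi-concavity is such a promise, and
so are the matroid axioms. For one particular problem on a monotone oracle, the
evaluation of nested fixed points, a polynomial query bound was obtained
recently \cite{Nested}. For matroids, many properties are known to need
exponentially many calls \cite{JK},\cite{RW}. The standard proofs exhibit a
matroid that has no short certificate, so they say nothing about properties
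with good characterizations.

We show that the answer depends on the structure. It is positive for
quasi-concave functions with a finite range on every set system
(Theorem~\ref{T-qc}). Where the duality of \cite{KL} holds, randomized and
quantum algorithms can be simulated deterministically as well
(Theorem~\ref{T-collapse}). These theorems count oracle calls only, and they
concern properties defined on the whole class. For matroids the answer is
negative (Theorem~\ref{T-sep}), because the matroid axioms can enforce any
local promise that is checked by a small circuit (Theorem~\ref{T-univ}).

Let $E$ be a set of $n\geq1$ elements, and let $\cF\subseteq2^{E}$ be a family
of \textit{feasible} sets. Put $\cF^{+}=\cF-\{\varnothing\}$, and for
$X\in\cF$ put $ex(X)=\{x\in X:X-x\in\cF\}$.

\begin{definition}
A non-empty set system $(E,\cF)$ is accessible if $ex(X)\neq\varnothing$ for
all $X\in\cF^{+}$. A set system has the chain property if
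$ex(Y)\nsubseteq X$ for all feasible $X\subsetneq Y$. It has the heritage
property if $ex(Y)\cap X\subseteq ex(X)$ for all feasible $X\subseteq Y$.
\end{definition}

A \textit{closure space} contains $\varnothing$ and $E$ and is closed under
intersection. An \textit{antimatroid} is accessible, contains $E$ and is closed
under union. The complements of its feasible sets form a \textit{convex
geometry}. Convex geometries, including the Boolean $2^{E}$, are accessible and
have both the chain and the heritage property, and antimatroids have the chain
property \cite{KL}.

Fix an integer $M\geq1$. All quasi-concave functions and linkage functions
below take values in $\{0,\ldots,M\}$. We write
\[
L=n+\log_{2}(M+1).
\]

\begin{definition}
A function $F$ on $\cF^{+}$ is quasi-concave if $F(Z)\geq\min\{F(X),F(Y)\}$
whenever $X,Y\in\cF^{+}$ and $Z$ is a cover of $X\cup Y$, that is, a minimal
feasible superset of it. A function $\pi$ on $E\times2^{E}$ is a monotone
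linkage function if $\pi(x,X)\leq\pi(x,Y)$ whenever $X\subseteq Y$.
\end{definition}

On an accessible system the two notions are connected by the maps
\[
F_{\pi}(X)=\min_{x\in ex(X)}\pi(x,X),\qquad
\pi_{F}(x,X)=\max\{F(A):A\in\cF,\ x\in A\subseteq X\}.
\]
We take an empty maximum to be $0$. It does not occur when $x\in ex(X)$, so the
choice does not affect the next statement. The function $\pi_{F}$ is always
monotone.

\begin{theorem}[Kempner and Levit \cite{KL}]
\label{T-KL}Let $(E,\cF)$ be accessible. If it has the chain property, then
$F_{\pi_{F}}=F$ for every quasi-concave $F$. If it has the heritage property,
then $F_{\pi}$ is quasi-concave for every monotone linkage function $\pi$.
\end{theorem}

An \textit{oracle class} is a family $\cK$ of functions from a finite set
$\Omega$ of \textit{points} to $\{0,\ldots,M\}$. The class is known to the
algorithm, and a query returns the value of the unknown function at one point.
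A \textit{property} is a map $\cP:\cK\rightarrow\{0,1\}$. A \textit{rival} of
$F\in\cK$ is a function $F'\in\cK$ with $\cP(F')\neq\cP(F)$.

\begin{definition}
A set $T\subseteq\Omega$ separates two functions if they differ at some point
of $T$. It is a certificate of $F$ if it separates $F$ from all its rivals. The
number $\sC(\cP)$ is the least $k$ such that every $F\in\cK$ has a certificate
of at most $k$ points.
\end{definition}

Let $\sD(\cP)$, $\sR(\cP)$ and $\sQ(\cP)$ be the least worst-case numbers of
queries with which $\cP$ is decided by a deterministic, a randomized and a
quantum algorithm, the last two with error at most $1/3$. Then $\sC\leq\sD$ and
$\sQ\leq\sR\leq\sD$. All implicit constants in this paper are absolute.

\begin{example}
\label{E-gap}Let $\cF=2^{E}$. The zero function and the indicator of any single
non-empty set are quasi-concave. Hence computing $\pi_{F}(x,E)$ may take
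$2^{n-1}$ values of $F$, and an oracle for $F$ cannot simply be exchanged for a
linkage oracle. Further, for incomparable $X$ and $Y$ the statements
$F(X)=F(Y)=1$ and $F(X\cup Y)=0$ are incompatible without having a point in
common. The classical proof of $\sD\leq\sC^{2}$ needs such a common point.
\end{example}

For $K\geq1$, call a property \textit{$K$-detectable} if for every $F\in\cK$
there is a probability distribution $\mu_{F}$ on $\Omega$ such that each rival
differs from $F$ on a set of measure at least $1/K$. This is a form of
randomized certificate complexity \cite{Aaronson}. We need two standard facts.

\begin{proposition}
\label{P-detect}(i) A non-constant property is $36\sQ(\cP)^{2}$-detectable.

(ii) If $\cP$ is $K$-detectable, then any $N\geq1$ rivals of $F$ are all
separated from $F$ by one set of at most $K\ln N+1$ points.
\end{proposition}

\begin{proof}
(i) Run an optimal quantum algorithm on $F$, and let $\mu_{F}$ be the average of
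the distributions of its $\sQ$ query points. Suppose that a rival $F'$ differs
from $F$ on a set of measure $\mu$. By the hybrid argument of \cite{BBBV}, the
final states on $F$ and $F'$ are at distance at most $2\sQ\sqrt{\mu}$. This
distance is at least $1/3$, because the acceptance probabilities differ by at
least $1/3$.

(ii) Draw $j=\lfloor K\ln N\rfloor+1$ independent points from $\mu_{F}$. They
fail with probability at most $Ne^{-j/K}<1$.
\end{proof}

\section{Main results}

We begin with the positive results. The first of them uses only the form of the
conditions that define quasi-concavity.

A \textit{fact} is a pair $(\omega,v)\in\Omega\times\{0,\ldots,M\}$. It is
\textit{true} for $F$ if $F(\omega)\geq v$. Suppose that every point has a
\textit{level} in $\{0,\ldots,n\}$, which is also the level of the facts at
that point. A \textit{rule} is an implication from a set of facts, its
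premises, to a single fact whose level is higher than that of every premise.
A class is \textit{graded} if it consists of all functions obeying a given set
of rules.

In a graded class, for each set $P$ of facts there is a least function
$\langle P\rangle\in\cK$ for which they are true. It is built level by level:
$\langle P\rangle(\omega)$ is the largest $v$ such that $v=0$, or
$(\omega,v)\in P$, or $(\omega,v)$ is the conclusion of a rule whose premises
are true for $\langle P\rangle$. Let $P_{<\omega}$ consist of the facts of $P$
whose level is lower than that of $\omega$. The construction gives
\begin{equation}
\langle P\cup P'\rangle(\omega)=\max\bigl\{\langle P_{<\omega}\cup
P'\rangle(\omega),\ \max\{v:(\omega,v)\in P\}\bigr\}.\label{level}
\end{equation}

The algorithm below deletes and doubles weights, as do the algorithms of
Littlestone \cite{Littlestone} and, for doubling, Clarkson \cite{Clarkson}. It
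traces a false conclusion back through its premises, an idea familiar from
\cite{Shapiro}.

\begin{theorem}
\label{T-graded}Let $\cK$ be a graded class whose rules have at most $k$
premises, $k\geq1$. If $\sC(\cP)\leq k$, then
\[
\sD(\cP)=O\bigl(k^{3}n\log(|\Omega|(M+1))\bigr).
\]
\end{theorem}

\begin{proof}
A \textit{candidate} is a set of at most $k$ facts. The number $N$ of
candidates is at most $(|\Omega|(M+1)+1)^{k}$. Let $F$ be the unknown function,
let $T^{\ast}$ be a certificate of $F$ with at most $k$ points, and let
\[
P^{\ast}=\{(\omega,F(\omega)):\omega\in T^{\ast}\}.
\]
Every candidate starts with weight $1$. A collection of candidates is
\textit{heavy} if it carries at least a fraction $1/(4k)$ of the current total
weight.

At the start of each round we define a function $H$, level by level and without
queries. Let $H(\omega)$ be the largest $v$ for which there is a set $P$ of at
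most $k$ facts such that

\begin{itemize}
\item the facts of $P$ have lower level than $\omega$ and are true for $H$;

\item the candidates $P'$ with $\langle P\cup P'\rangle(\omega)\geq v$ form a
heavy collection.
\end{itemize}

The value $v=0$ always qualifies. Fix such a set for $v=H(\omega)$ and call it
the \textit{reason} for $\omega$. If the premises of a rule are true for $H$,
they may serve as $P$, and then every candidate yields the conclusion. Hence
$H\in\cK$. Choose a certificate $T$ of $H$ with at most $k$ points, and query
$F$ on $T$. There are two cases.

\textit{Case 1: $F(\omega)<H(\omega)$ for some $\omega\in T$.} Query the points
of the reason for $\omega$. If one of its facts $(\omega',v')$ is false for
$F$, then $F(\omega')<v'\leq H(\omega')$, and we repeat the step with $\omega'$
in place of $\omega$. The level decreases each time, and a reason at level $0$
is empty. So after at most $nk$ queries we have a point $\omega$ with
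$F(\omega)<H(\omega)$ whose reason $P$ is true for $F$.

Give weight $0$ to every candidate $P'$ with
$\langle P\cup P'\rangle(\omega)\geq H(\omega)$. The total weight is multiplied
by at most $1-1/(4k)$. The candidate $P^{\ast}$ is not affected, since
$\langle P\cup P^{\ast}\rangle\leq F$.

\textit{Case 2: $F\geq H$ on $T$.} Record a vote for the answer $\cP(H)$. The
set $P=\{(\omega,H(\omega)):\omega\in T\}$ is true for both $F$ and $H$. Double
the weight of every candidate $P'$ such that
\begin{equation}
\langle P\cup P'\rangle(\omega)>H(\omega)\label{promote}
\end{equation}
for at least one $\omega\in T$. By (\ref{level}), inequality (\ref{promote})
implies $\langle P_{<\omega}\cup P'\rangle(\omega)\geq H(\omega)+1$. Since
$H(\omega)$ was chosen largest, the candidates satisfying (\ref{promote}) for a
fixed $\omega$ do not form a heavy collection. So the total weight is
multiplied by at most $1+k/(4k)=5/4$.

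Suppose that the weight of $P^{\ast}$ is not doubled, and put
$G=\langle P\cup P^{\ast}\rangle$. Then $G=H$ on $T$, so $\cP(G)=\cP(H)$. Also
$G\leq F$ and $P^{\ast}$ is true for $G$, so $G=F$ on $T^{\ast}$ and
$\cP(G)=\cP(F)$. Thus every wrong vote doubles the weight of $P^{\ast}$.

We stop after $V=\lfloor6\log_{2}N\rfloor+1$ votes and output the majority. At
any time, let $b$ be the number of wrong votes and $j$ the number of rounds in
Case~1. Comparing the weight of $P^{\ast}$ with the total weight gives
\[
2^{b}\leq N\left(\frac{5}{4}\right)^{V}\left(1-\frac{1}{4k}\right)^{j}.
\]
Hence $j\leq4k(\ln N+V/4)$, and the algorithm stops after $O(k\log N)$ rounds
of at most $(n+1)k$ queries each. Since $\log_{2}(5/4)<1/3$, we also have
$b<V/6+V/3=V/2$. So the majority is correct.
\end{proof}

\begin{theorem}
\label{T-qc}Let $(E,\cF)$ be any set system, and let $\cP$ be a property
defined for all quasi-concave functions $F:\cF^{+}\rightarrow\{0,\ldots,M\}$.
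Then
\[
\sD(\cP)=O\bigl(nL\,\sC(\cP)^{3}\bigr).
\]
\end{theorem}

\begin{proof}
Let the level of $X$ be $|X|$. If a cover $Z$ of $X\cup Y$ equals $X$ or $Y$,
the defining inequality is trivial. Otherwise $|Z|>|X|,|Y|$, and the inequality
is expressed by the rules with premises $(X,v),(Y,v)$ and conclusion $(Z,v)$.
So the class is graded. A constant property needs no queries. For any other,
apply Theorem~\ref{T-graded} with $k=2\sC(\cP)$.
\end{proof}

Thus a property of quasi-concave functions can be hard only because some single
function has no short certificate. Can a randomized or quantum algorithm do
without short certificates? We use Theorem~\ref{T-KL} to show that it cannot.

Order the points of $E\times2^{E}$ by $(x,X)\leq(x,Y)$ for $X\subseteq Y$. A
\textit{sample} $\sigma$ is the restriction of a monotone linkage function to
some set of points. There are $2^{O(kL)}$ samples with at most $k$ points. The
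least and the greatest monotone extensions of $\sigma$ are
\[
\underline{\sigma}(\omega)=\max\{\sigma(\omega'):\omega'\leq\omega\},\qquad
\overline{\sigma}(\omega)=\min\{\sigma(\omega'):\omega'\geq\omega\},
\]
where $\omega'$ runs over the domain of $\sigma$, and the empty cases give $0$
and $M$. For a monotone linkage function $\pi$ put
\[
\pi^{\sigma}=\min\{\overline{\sigma},\max\{\underline{\sigma},\pi\}\}.
\]
This is a monotone extension of $\sigma$. Its value at $\omega$ is the number
in $[\underline{\sigma}(\omega),\overline{\sigma}(\omega)]$ nearest to
$\pi(\omega)$. Therefore, for every monotone extension $\pi'$ of $\sigma$,
\begin{equation}
\pi^{\sigma}(\omega)\text{ lies between }\pi(\omega)\text{ and }
\pi'(\omega)\text{ for all }\omega.\label{between}
\end{equation}

The following auxiliary step adapts Nisan's argument on minimal sensitive
blocks \cite{Nisan}.

\begin{lemma}
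\label{L-link}A $K$-detectable property defined for all monotone linkage
functions has $\sC(\cP)=O(K^{2}L)$.
\end{lemma}

\begin{proof}
Fix $\pi$. Call a rival $\pi'$ \textit{nearest} if no other rival lies
pointwise between $\pi$ and $\pi'$. Between $\pi$ and any rival there is a
nearest one. So it is enough to separate $\pi$ from its nearest rivals.

Let $\pi'$ be nearest. Call $\omega$ \textit{movable} if
$\pi'(\omega)\neq\pi(\omega)$ and $\pi'$ stays monotone when its value at
$\omega$ is moved one unit towards $\pi(\omega)$. The resulting function is not
a rival of $\pi$. Hence it is a rival of $\pi'$, and
$\mu_{\pi'}(\omega)\geq1/K$. So at most $K$ points are movable. Let $\sigma$ be
the restriction of $\pi'$ to them.

If $\pi'(\omega)>\pi(\omega)$, choose a minimal $\omega'\leq\omega$ with
$\pi'(\omega')=\pi'(\omega)$. Then
$\pi'(\omega')>\pi(\omega)\geq\pi(\omega')$, and $\omega'$ is movable. Hence
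$\underline{\sigma}(\omega)=\pi'(\omega)$. In the same way,
$\pi'(\omega)<\pi(\omega)$ gives $\overline{\sigma}(\omega)=\pi'(\omega)$.
Together with (\ref{between}) this shows that $\pi'=\pi^{\sigma}$. So there are
$2^{O(KL)}$ nearest rivals, and Proposition~\ref{P-detect}(ii) applies.
\end{proof}

A certificate of $\pi_{F}$ is not yet a certificate of $F$. By
Example~\ref{E-gap}, an upper bound on one value of $\pi_{F}$ may rest on
exponentially many values of $F$. The next proof uses only lower bounds on
$\pi_{F}$, each of which rests on one value.

\begin{theorem}
\label{T-collapse}Let $(E,\cF)$ be an accessible set system with the chain and
heritage properties. Let $\cP$ be a property defined for all quasi-concave
functions $F:\cF^{+}\rightarrow\{0,\ldots,M\}$. Then
\[
\sC(\cP)=O\bigl(n^{3}L^{2}\,\sQ(\cP)^{6}\bigr).
\]
Consequently, each of $\sC,\sD,\sR,\sQ$ is bounded by a fixed polynomial in $L$
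and any other of them.
\end{theorem}

\begin{proof}
We may assume that $\cP$ is not constant, so that it is $K$-detectable with
$K=36\sQ(\cP)^{2}$. By the heritage property and Theorem~\ref{T-KL}, the
property $\widehat{\cP}(\pi)=\cP(F_{\pi})$ is defined for all monotone linkage
functions. It is $nK$-detectable: draw $X$ from $\mu_{F_{\pi}}$ and $x$
uniformly from $E$. By Lemma~\ref{L-link}, it has certificates of at most
$k=O(n^{2}K^{2}L)$ points.

Fix a quasi-concave $F$ and put $\pi=\pi_{F}$. There are $2^{O(kL)}$ functions
$F_{\pi^{\sigma}}$, where $\sigma$ is a sample with at most $k$ points. By
Proposition~\ref{P-detect}(ii), some $T\subseteq\cF^{+}$ with $|T|=O(KkL)$
separates $F$ from all its rivals of this form. For each $X\in T$ and
$x\in ex(X)$, choose a feasible set $A$ with $x\in A\subseteq X$ and
$F(A)=\pi(x,X)$. Let $T'$ consist of $T$ and all the chosen sets. Then
$|T'|\leq(n+1)|T|=O(n^{3}K^{3}L^{2})$. We claim that $T'$ is a certificate of
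$F$.

Let $F'$ be quasi-concave and equal to $F$ on $T'$, and put $\pi'=\pi_{F'}$. By
the chain property, $F_{\pi}=F$ and $F_{\pi'}=F'$. Let $\sigma$ be the
restriction of $\pi'$ to a certificate for $\widehat{\cP}$ with at most $k$
points, and put $G=F_{\pi^{\sigma}}$. Since $\pi^{\sigma}$ extends $\sigma$,
\[
\cP(G)=\widehat{\cP}(\pi^{\sigma})=\widehat{\cP}(\pi')=\cP(F').
\]
For $X\in T$ and $x\in ex(X)$, the chosen set $A$ gives
$\pi'(x,X)\geq F'(A)=F(A)=\pi(x,X)$. So, by (\ref{between}),
\[
\pi(x,X)\leq\pi^{\sigma}(x,X)\leq\pi'(x,X).
\]
Taking minima over $x\in ex(X)$, we get $F(X)\leq G(X)\leq F'(X)=F(X)$. Thus
$T$ does not separate $G$ from $F$, and by the choice of $T$ we have
$\cP(G)=\cP(F)$. This proves the claim. The last statement follows from
Theorem~\ref{T-qc}.
\end{proof}

The same tools apply when the set system itself is unknown, and a query tells
whether a given set is feasible.

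\begin{corollary}
\label{C-systems}(i) For properties defined on all closure spaces on $E$, on
all antimatroids on $E$, or on all convex geometries on $E$, each of
$\sC,\sD,\sR,\sQ$ is bounded by a fixed polynomial in $n$ and any other of
them.

(ii) For properties defined on all accessible systems on $E$, or on all systems
on $E$ with the heritage property, $\sD$ is bounded by a fixed polynomial in
$n$ and $\sC$.
\end{corollary}

\begin{proof}
(i) Take $M=1$. The assertion holds for quasi-concave functions on the Boolean
by Theorem~\ref{T-collapse}. Monotone linkage functions form a graded class
with one premise in each rule, so it holds for them by Theorem~\ref{T-graded},
Proposition~\ref{P-detect} and Lemma~\ref{L-link}.

Suppose that $\alpha:\cK'\rightarrow\cK$ and $\beta:\cK\rightarrow\cK'$ are
maps between classes, that $\beta\alpha$ is the identity, and that under either
map a value of the image is computed by $n^{O(1)}$ queries to the argument.
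Then each of the four measures differs by a factor of at most $n^{O(1)}$
between a property $\cP$ of $\cK'$ and the property $\cP\beta$ of $\cK$. It
remains to give such maps.

For a closure space, let $\alpha(\cF)$ be the indicator of the non-empty sets
with feasible complement, and let
$\beta(F)=\{\varnothing,E\}\cup\{E-X:F(X)=1\}$.

In an antimatroid, the largest feasible subset $X^{\circ}$ of $X$ can be found
greedily. Let $\alpha(\cF)(x,X)=1$ exactly when $X^{\circ}\cup x\in\cF$. This
function is monotone, because $\cF$ is closed under union. Given $\pi$,
consider the sets that have an ordering $x_{1},x_{2},\ldots$ with
$\pi(x_{i},\{x_{1},\ldots,x_{i-1}\})=1$ for all $i$. They form an accessible
family closed under union, and membership in it is tested greedily. Let
$\beta(\pi)$ be this family if it contains $E$, and $2^{E}$ otherwise. Then
$\beta\alpha(\cF)=\cF$. Convex geometries are handled by taking complements.

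(ii) Both classes are graded. Accessibility says that $\varnothing$ is
feasible, and that a set $X$ with $|X|\geq2$ is infeasible whenever all the
sets $X-x$ are. These are rules for the indicator of infeasibility on non-empty
sets, with level $|X|$. Heritage says that, for $x\in X\subsetneq Y$, the
feasibility of $X$, $Y$ and $Y-x$ implies that of $X-x$. These are rules for
the indicator of feasibility, with level $n-|X|$. Apply
Theorem~\ref{T-graded}.
\end{proof}

Now we turn to matroids. Their rank and independence oracles simulate each
other with at most $n$ calls, and we use the rank oracle. The aim is to show
that polynomially many rank values can enforce exponentially many constraints
on the other values, while leaving their solution hidden.

It is convenient to start with \textit{polymatroids}, that is, non-decreasing
submodular integer-valued set functions $f$ with $f(\varnothing)=0$. A
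\textit{frame} is a list of equations, each prescribing the value of $f$ on one
set.

Let a finite set $W$ be partitioned into non-empty blocks $W_{i}$. Let $p(A)$
and $q(A)$ be multilinear polynomials with integer coefficients in the
indicator variables of $A\subseteq W$. A \textit{solution} is a tuple $t$ of
functions $t_{i}:2^{W_{i}}\rightarrow\mathbb{Z}$ such that
$t_{i}(\varnothing)=t_{i}(W_{i})=0$ and
\begin{equation}
p(A)\leq S(A)\leq q(A)\ \text{ for all }A\subseteq W,\quad\text{where }
S(A)=\sum_{i}t_{i}(A\cap W_{i}).\label{system}
\end{equation}
A solution is \textit{small} if all its values lie in $\{-1,0,1\}$. Let the
integer $s\geq2$ bound $|W|$ and, for each of $p$ and $q$, the sum of the
absolute values of the coefficients.

\begin{lemma}
\label{L-frame}In time $s^{O(1)}$ one can construct a set $V$ and a frame on it
with the following properties.

(i) Every polymatroid $f$ on $V$ that satisfies the frame determines a
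solution, each value of which is computed from two values of $f$.

(ii) Every small solution $t$ is determined in this way by a polymatroid
$f_{t}$ that satisfies the frame. The values of $f_{t}$ are $O(s^{3})$, and
they are at least $2$ on non-empty sets. Each of them is computed from at most
one value of each $t_{i}$.
\end{lemma}

\begin{proof}
The two inequalities in (\ref{system}) will be two instances of submodularity.
The frame will fix all their terms but one, and it will force the remaining
term to be additive over the blocks.

\textit{The core.} For non-empty $T\subseteq W$, let $\chi_{T}(A)$ be $0$ if
$T\subseteq A$, and $1$ otherwise. This function is non-increasing and
submodular. Every non-constant monomial has the form $1-\chi_{T}$. So
\[
p=p_{0}+p_{1}-p_{2},\qquad q=q_{0}+q_{1}-q_{2},
\]
where $p_{0},q_{0}$ are integers of absolute value at most $s$, and each of
$p_{1},p_{2},q_{1},q_{2}$ is a sum of at most $s$ functions $\chi_{T}$, with
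repetitions allowed.

The \textit{core} is the lattice on six elements whose order is generated by
\[
z<a<c<y,\qquad a<d<y,\qquad z<b<y.
\]
To each of its elements we assign a number $\eta(x)$ and a function
$\delta_{x}$ of $A$:
\[
\begin{array}{c|cccccc}
x & z & a & b & c & d & y\\ \hline
\eta(x) & 1 & 2 & 3 & 3 & 3 & 4\\
\delta_{x} & p_{0}+p_{1} & S & p_{2}+q_{2} & q_{0}+q_{1} & 0 & q_{2}
\end{array}
\]
Put $B=50s^{2}$ and
\begin{equation}
\rho_{A}(x)=B+8s\,\eta(x)\,(1+|W-A|)+\delta_{x}(A).\label{rho}
\end{equation}
Only $\rho_{A}(a)$ involves $S$. Whatever the function $S$ is,
\begin{align}
\rho_{A}(a)+\rho_{A}(b)-\rho_{A}(z)-\rho_{A}(y) & =S(A)-p(A),\label{sq1}\\
\rho_{A}(c)+\rho_{A}(d)-\rho_{A}(a)-\rho_{A}(y) & =q(A)-S(A).\label{sq2}
\end{align}

\textit{The chains.} We have $|W-A|=\sum_{w\in W}\chi_{\{w\}}(A)$. Hence, for
each core element $x\neq a$,
\[
\rho_{A}(x)=B_{x}+\sum_{j=1}^{m_{x}}\chi_{T(x,j)}(A)
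\]
with a constant $B_{x}\geq B$, suitable sets $T(x,j)$, and
$1\leq m_{x}=O(s^{2})$. Below $x$ attach a chain of new elements
$x_{0}<x_{1}<\cdots<x_{m_{x}-1}$, and write $x_{m_{x}}=x$. Finally add a least
element $0$. Define
\[
\rho_{A}(x_{j})=B_{x}+\sum_{i=1}^{j}\chi_{T(x,i)}(A),\qquad\rho_{A}(0)=0.
\]

The order generated in this way is a lattice $\Lambda$. Indeed, let $v,v'$ be
incomparable. Their join is the join of the least core elements above them.
Their meet is the core meet if both belong to the core, and $0$ otherwise.

\textit{The frame.} Let $V$ be the disjoint union of $W$ and $\Lambda-0$. For
$A\subseteq W$ and $Z\subseteq\Lambda-0$ put
\begin{equation}
f_{t}(A\cup Z)=\varphi(A)+\rho_{A}\Bigl(\bigvee Z\Bigr),\qquad
\varphi(A)=(B+4s)|A|-4\sum_{i}\binom{|A\cap W_{i}|}{2}.\label{ft}
\end{equation}
Write $[x]=\{v\in\Lambda-0:v\leq x\}$. The frame prescribes the value given by
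(\ref{ft}), with $S$ replaced by $0$, on the following sets:

\begin{enumerate}
\item[(F1)] $A\cup[x]$, where $x\in\Lambda-a$ and $A$ is $\varnothing$, $W$, a
set $W-w$, or one of the sets $T(x',j)$;

\item[(F2)] $[a]\cup[b]$ and $[c]\cup[d]$;

\item[(F3)] $A$ and $A\cup[a]$, where $A$ is $\varnothing$, $W$, or a block.
\end{enumerate}

\textit{Proof of (i).} Let $f$ satisfy the frame, and put
$\rho'_{A}(x)=f(A\cup[x])-f(A)$. For $x\leq x'$, the difference
$\rho'_{A}(x')-\rho'_{A}(x)$ is non-increasing in $A$, by submodularity.

Consider the chain below a core element $x\neq a$. By (F1),
$\rho'_{A}(x_{0})$ equals $B_{x}$ for $A=\varnothing$ and for $A=W$, and so for
all $A$. Let $T=T(x,j)$. The difference
$\rho'_{A}(x_{j})-\rho'_{A}(x_{j-1})$ is $0$ at $A=T$ and at $A=W$, and so it
is $0$ for all $A\supseteq T$. It is $1$ at $A=\varnothing$ and at $A=W-w$ for
each $w\in T$, and so it is $1$ for all $A\nsupseteq T$. Thus it equals
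$\chi_{T}(A)$, and
\[
\rho'_{A}(x)=\rho_{A}(x)\quad\text{for all }A\subseteq W\text{ and all }
x\in\Lambda-a.
\]
Define the integer $S(A)$ by requiring that (\ref{rho}) give $\rho'_{A}(a)$ for
$x=a$. It is computed from $f(A\cup[a])$ and $f(A)$.

The frame gives $f([a]\cup[b])=f([y])$, and $[a]\cup[b]\subseteq[y]$. Hence
$f(A\cup[a]\cup[b])=f(A\cup[y])$ for every $A$. Also $[a]\cap[b]=[z]$. So
submodularity for $A\cup[a]$ and $A\cup[b]$, together with (\ref{sq1}), gives
$S(A)\geq p(A)$. In the same way, $A\cup[c]$ and $A\cup[d]$ give
$S(A)\leq q(A)$ by (\ref{sq2}).

Next, if a polymatroid $\psi$ on $W$ has $\psi(W)=\sum_{i}\psi(W_{i})$, then
$\psi(A)=\sum_{i}\psi(A\cap W_{i})$ for all $A$. This follows from the
inequalities
\[
\psi(A)\leq\sum_{i}\psi(A\cap W_{i}),\qquad
\psi(W)-\psi(A)\leq\sum_{i}\bigl(\psi(W_{i})-\psi(A\cap W_{i})\bigr).
\]
By (F3), it applies to $\psi_{1}(A)=f(A)$ and to
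$\psi_{2}(A)=f(A\cup[a])-f([a])$, whose values on $W$ and on the blocks are
$\varphi(A)$ and $\varphi(A)-16s|A|$. Therefore
\[
S(A)=\psi_{2}(A)-\psi_{1}(A)+16s|A|
\]
is additive over the blocks, and it vanishes on $\varnothing$ and on each
block. Its restrictions to the blocks form a solution.

\textit{Proof of (ii).} Let $t$ be a small solution. Then $|\delta_{x}|\leq2s$
for all core elements, and $B\leq\rho_{A}(x)\leq2B$ for all $x\neq0$. We check
three statements.

(a) \textit{For $x\leq x'$, the difference $\rho_{A}(x')-\rho_{A}(x)$ is
non-negative and non-increasing in $A$.} It is enough to consider the relations
that generate the order. For $0<x_{0}$ the difference is the constant $B_{x}$,
and for a step of a chain it is some $\chi_{T}$. For core elements $x<x'$ we
have $\eta(x')\geq\eta(x)+1$. So the difference is at least $8s-4s$, and adding
an element to $A$ changes it by at most $-8s+8s=0$.

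(b) \textit{For each $A$, the function $\rho_{A}$ is submodular on $\Lambda$.}
For an incomparable pair with meet $0$, the two values add up to at least $2B$,
which bounds the value of the join. The other incomparable pairs lie in the
core. For $\{a,b\}$ and $\{c,d\}$ use (\ref{sq1}), (\ref{sq2}) and
(\ref{system}). The pairs $\{b,c\}$ and $\{b,d\}$ have meet $z$ and join $y$.
For them the terms with $\eta$ contribute at least $8s(3+3-1-4)=8s$ to the
inequality, and the terms $\delta_{x}$ contribute at least $-8s$.

(c) \textit{For each $x$, the function $\varphi(A)+\rho_{A}(x)$ is
non-decreasing and submodular in $A$.} Adding an element to $A$ raises
$\varphi$ by at least $B$ and lowers $\rho_{A}(x)$ by at most $B$. For
$x\neq a$ both summands are submodular. For $x=a$ the function is $\varphi+S$
up to a modular function. For two elements of one block, the second difference
of $\varphi$ is $-4$ and that of $S$ is at most $4$. For elements of different
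blocks both are $0$.

By (a) and (c), $f_{t}$ is non-decreasing. It is submodular if its second
differences in all pairs of elements of $V$ are non-positive. This holds by (c)
for two elements of $W$, by (a) for one element of $W$ and one of $\Lambda-0$,
and by (a) and (b) for two elements of $\Lambda-0$. So $f_{t}$ is a
polymatroid. It satisfies the frame, because $S$ does not occur in the values
(F1) and (F2) and vanishes on the sets $A$ in (F3). The procedure in (i)
returns $t$, and the remaining assertions are read from (\ref{ft}).
\end{proof}

The constraints (\ref{system}) are linear. Since their solutions are integral,
they can also express conditions that are not convex, such as injectivity.

Let $k\geq2$, and let $\Gamma$ be a Boolean circuit whose input consists of
$2k$ words of $m$ bits. Circuits have gates of fan-in at most two, and their
size counts the inputs. Let $\mathcal{G}(\Gamma)$ be the set of maps
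$g:\{0,1\}^{m}\rightarrow\{0,1\}^{m}$ such that
\[
\Gamma(u_{1},g(u_{1}),\ldots,u_{k},g(u_{k}))=1\quad\text{for all }
u_{1},\ldots,u_{k}\in\{0,1\}^{m}.
\]

\begin{theorem}
\label{T-univ}For every $n$ exceeding a fixed polynomial in the size of
$\Gamma$, there are a family $\mathcal{N}$ of matroids on $n$ elements, closed
under isomorphism, and an isomorphism-invariant map $N\mapsto g_{N}$ from
$\mathcal{N}$ to $\mathcal{G}(\Gamma)$ with the following properties.

(i) Given $\Gamma$ and the rank oracle of an arbitrary matroid $N$ on $n$
elements, one can decide in time $n^{O(1)}$ whether $N\in\mathcal{N}$ and, if
so, compute any given value of $g_{N}$ in time $n^{O(1)}$.

(ii) Every $g\in\mathcal{G}(\Gamma)$ equals $g_{N}$ for a matroid
$N=N(g)\in\mathcal{N}$. One algorithm, the same for all $g$, computes the rank
of any set in $N(g)$ with $n^{O(1)}$ evaluations of $g$.
\end{theorem}

\begin{proof}
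\textit{From maps to solutions.} A \textit{node} is a pair $(u,w)$, where
$u\in\{0,1\}^{m}$ and $w$ is a binary word of length at most $m$. Encode the
nodes in binary as distinct non-empty proper subsets of a set of size $O(m)$.
Let the blocks $W_{0},\ldots,W_{k}$ be copies of this set, and write
$A_{i}=A\cap W_{i}$. We impose the following conditions on
$S=t_{0}(A_{0})+\cdots+t_{k}(A_{k})$. In each of them the sets $A_{i}$ that are
not mentioned are empty.

\begin{enumerate}
\item[(1)] $S=0$ if $A_{0}$ and one other $A_{i}$ encode the same node.

\item[(2)] $S=0$ if $A_{0},A_{1},A_{2}$ encode nodes $(u,w),(u,w0),(u,w1)$.

\item[(3)] $S=1$ if $A_{1}$ encodes a node $(u,w)$ with $w$ the empty word.

\item[(4)] $S\leq k-1$ if $A_{i}$ encodes $(u_{i},w_{i})$ with $|w_{i}|=m$ for
$1\leq i\leq k$, and $\Gamma(u_{1},w_{1},\ldots,u_{k},w_{k})=0$.
\end{enumerate}

The four cases exclude each other. Take a circuit of polynomial size that reads
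$A_{0},\ldots,A_{k}$ and has three output gates, which indicate case (1) or
(2), case (3), and case (4). For each gate add to $W$ a block with one element.
The function $t_{i}$ of such a block is zero by definition, so $S$ is
unchanged. A set $A$ now assigns a bit to every gate. Let $e_{1},e_{2},e_{3}$
be the bits of the output gates. Let $e$ be the number of gates whose bit
differs from the value computed from the bits of their inputs. Then $e$ is a
sum of cubic polynomials with bounded integer coefficients. With $h=k+1$, put
\[
p=-h+he_{1}+(h+1)e_{2}-3he,\qquad q=h-he_{1}-ke_{2}-2e_{3}+3he.
\]
If $e\geq1$, then $p\leq-h$ and $q\geq h$. Each choice of $A_{0},\ldots,A_{k}$
has exactly one extension with $e=0$. Hence (\ref{system}) says precisely that
(1)--(4) hold and that always $|S|\leq k+1$.

Given $g\in\mathcal{G}(\Gamma)$, let $\tau(u,w)$ be $1$ if $w$ is a prefix of
$g(u)$, and let $\tau$ be $0$ on all other nodes and on the sets that encode no
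node. Then $t_{0}=-\tau$ and $t_{1}=\cdots=t_{k}=\tau$ give a small solution.

\textit{From solutions to maps.} Take any solution, and put $\tau=-t_{0}$. By
(1), each of $t_{1},\ldots,t_{k}$ equals $\tau$ on the nodes. By (3),
$\tau(u,w)=1$ when $w$ is empty, and by (2),
\[
\tau(u,w)=\tau(u,w0)+\tau(u,w1).
\]
The values are integers, so $\tau(u,w)\geq1$ implies that $\tau(u,w0)\geq1$ or
$\tau(u,w1)\geq1$. Start from the empty word and extend it $m$ times in this
way, preferring $0$. Call the result $g(u)$. Then $\tau(u,g(u))\geq1$ for every
$u$, and (4) shows that $g\in\mathcal{G}(\Gamma)$. A value of $g$ costs $m$
values of $t_{0}$. For the small solution built above, this procedure returns
the original map.

\textit{From polymatroids to matroids.} Apply Lemma~\ref{L-frame}. For each
$v\in V$ take a set $J_{v}$ of new elements, whose size is the bound on the
values of $f_{t}$ in the lemma, and put $J_{U}=\bigcup_{v\in U}J_{v}$. Every
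matroid on $J_{V}$, with rank function $r$, gives a polymatroid $f(U)=r(J_{U})$
on $V$. If $f$ satisfies the frame, we obtain a solution and then a map in
$\mathcal{G}(\Gamma)$.

Conversely, by the standard construction \cite{Edmonds70},\cite{Helgason},
\[
r(X)=\min_{U\subseteq V}\bigl(f_{t}(U)+|X-J_{U}|\bigr)
\]
is the rank function of a matroid on $J_{V}$. The choice of $|J_{v}|$ gives
$r(J_{U})=f_{t}(U)$. The matroid has no loops and no parallel elements, because
$f_{t}\geq2$ on non-empty sets. The minimized function is submodular in $U$, so
$r(X)$ is found with polynomially many evaluations of $f_{t}$ \cite{GLS}. Each
of these costs at most $k+1$ evaluations of $g$.

\textit{Removing the labels.} Number the elements of $J_{V}$ by
$1,\ldots,\ell$, and let $n\geq\ell(\ell+1)/2$. Replace element $i$ by $i$
parallel elements, and add loops to reach $n$ elements. This is $N(g)$. Let
$\mathcal{N}$ consist of the matroids whose non-loops form $\ell$ parallel
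classes, of sizes $1,\ldots,\ell$, and whose simplification, numbered by these
sizes, gives a polymatroid satisfying the frame. Let $g_{N}$ be the map
obtained from this polymatroid. Both definitions are invariant under
isomorphism. Loops and parallel classes are found with $O(n^{2})$ queries, and
the frame has polynomial length. So (i) and (ii) hold.
\end{proof}

Thus any property of the maps in $\mathcal{G}(\Gamma)$ becomes a property of
all matroids on $n$ elements: answer $0$ outside $\mathcal{N}$, and answer as
for $g_{N}$ inside it. By (i), algorithms and certificates pass from maps to
matroids. By (ii), lower bounds do so too. In both cases only polynomial
factors are lost.

\begin{theorem}
\label{T-sep}There are a constant $\gamma>0$ and isomorphism-invariant
properties $\cP_{1},\cP_{2},\cP_{3}$, defined for all matroids, such that the
following hold on $n$ elements for all large $n$.

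(i) Both answers to $\cP_{1}$ have certificates that are verified in polynomial
time with the rank oracle, but
$\sD(\cP_{1})\geq\sR(\cP_{1})\geq\sQ(\cP_{1})\geq2^{n^{\gamma}}$.

(ii) A randomized algorithm decides $\cP_{2}$ without error in expected
polynomial time, but $\sD(\cP_{2})\geq2^{n^{\gamma}}$.

(iii) $\sQ(\cP_{3})=n^{O(1)}$, but $\sR(\cP_{3})\geq2^{n^{\gamma}}$.
\end{theorem}

\begin{proof}
Each circuit below is constructed in time $m^{O(1)}$. So Theorem~\ref{T-univ}
applies with $m=\lfloor n^{2\gamma}\rfloor$ for a small rational $\gamma>0$.
For large $n$, a lower bound $2^{\Omega(m)}$ still exceeds $2^{n^{\gamma}}$
after division by a polynomial in $n$.

(i) Let $\Gamma$ require $g(u)\neq g(u')$ for $u\neq u'$. Then
$\mathcal{G}(\Gamma)$ is the set of permutations of $\{0,1\}^{m}$. The answer
is the first bit of the preimage of the zero word. For $N\notin\mathcal{N}$ no
witness is needed. For $N\in\mathcal{N}$ this preimage exists and is unique. It
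is a witness for either answer, and it is checked by one evaluation of $g_{N}$.
Finding its first bit takes $\Omega(2^{m/2})$ quantum queries to $g$
\cite{Ambainis}.

(ii) Let $\Gamma$ require in addition that all words $u$ for which $g(u)$
begins with $11$ have the same first bit. The answer is this bit. A uniformly
random $u$ reveals it with probability $1/4$. Against a deterministic
algorithm, answer the first $2^{m-2}$ distinct queries by distinct words
beginning with $00$. For each first bit, at least $2^{m-2}$ words $u$ are still
unqueried, and they can receive all the values beginning with $11$. So both
answers remain possible.

(iii) Let $k=4$, and let $\Gamma$ require that $g(u)=g(u')$ imply
$g(w)=g(w+u+u')$, with addition in $\mathbb{F}_{2}^{m}$. This says that the
fibres of $g$ are the cosets of a subspace. The answer is $1$ if the subspace
is trivial. Simon's algorithm decides this with $O(m)$ quantum queries, whereas
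randomized algorithms need $2^{\Omega(m)}$ queries \cite{Simon}.
\end{proof}

\section{Conclusion}

When only oracle calls are counted, a good characterization gives an efficient
algorithm for quasi-concave functions with a finite range on every set system.
It also does so for closure spaces, convex geometries and antimatroids given by
a membership oracle. For matroids it does not. In particular, the method of
proving lower bounds by exhibiting one structure without a short certificate is
complete, up to a polynomial, for the former classes, and incomplete for
matroids.

Our algorithms may spend exponential time between queries, and the matroid
properties in Theorem~\ref{T-sep} were built for the purpose. We do not know
whether a classical matroid property shows the same gap, or whether
Theorem~\ref{T-collapse} extends to all set systems. It also remains open
whether good characterizations give polynomial query bounds for greedoids and
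for chain systems.

\end{document}
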